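# Sharp Subgraph Probabilities for Significant Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community is significant when a random graph is unlikely to contain a subgraph of the same size and density. Traag, Krings and Van Dooren estimated this probability up to a constant factor in the exponent, for linear size and fixed densities. We compare the probability with the expected number of such subgraphs, allowing sublinear sizes, sparse graphs and densities close to that of the graph. We find the sharp threshold up to which the two are asymptotically equal. Beyond it the probability is smaller, and an explicit formula gives the logarithm of the ratio to leading order. In one remaining window, for subgraphs of linear size, we obtain the order of this logarithm. As an application, we show that the densest subgraph on $n^\kappa$ nodes falls well short of the first moment prediction when $\kappa>1/9$.

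## I. Introduction

Dense groups of nodes are commonly read as signs of structure in a network. Random graphs contain dense groups too, so we need to know how often such a group arises by chance.

Let $\mathcal G(n,p)$ be the Erdős–Rényi random graph, and write $e(T)$ for the number of edges inside a set of nodes $T$. We consider sets of $k$ nodes with $m$ edges, so that there are $M=\binom k2$ pairs and the density is $q=m/M$. Let $X$ count the $k$-sets with $e(T)=m$. We study $P=\Pr(X>0)$. The first moment is
$$\mathbb E(X)=\binom nk r,\qquad r=\binom Mm p^m(1-p)^{M-m}.\tag{1}$$
In terms of the Kullback–Leibler divergence $D(q\parallel p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, we have
$$\frac{e^{-MD(q\parallel p)}}{M+1}\le r\le e^{-MD(q\parallel p)}.\tag{2}$$
Traag, Krings and Van Dooren [1] based their measure of significance on the theorem that
$$P=e^{\Theta(-MD(q\parallel p))}\tag{3}$$
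for $k$ proportional to $n$ and fixed $q\ne p$. This does not say where $P$ lies between the bounds $r$ and $\binom nk r$. The gap matters most when $q$ is close to $p$, which is exactly when significance is in doubt.

Later work has mostly described the subgraphs that are typically present. This includes subgraphs of logarithmic size [2, 3], the densest subgraph of polynomial size [4, 5], and the edge counts of subgraphs of linear size [6, 7]. Upper large deviations have been determined for the related ground state energy of Gaussian spin glasses [8]. Closest to our problem, Hajek, Wu and Xu [9] found the first order threshold above which a planted dense subgraph can be recovered exactly. Well above that threshold, the union bound familiar from recovery problems gives $P\sim\mathbb E(X)$. Below it the planted subgraph has many competitors, and we know of no earlier sharp estimate of $P/\mathbb E(X)$. We ask here precisely when $P\sim\mathbb E(X)$ holds, and what replaces it when it fails.

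## II. Results

We first give the general formula for the subgraph probability. We then make its threshold explicit for subgraphs of linear size, and finally draw a consequence for densest subgraphs. All limits are for $n\to\infty$, and $k$, $m$ and $p$ may depend on $n$.

### A. Subgraph probabilities

Define
$$\sigma=\sqrt{kp(1-p)},\qquad \lambda=\frac{k|q-p|}{\sigma},\qquad L=\log\frac{n-k}{k},\qquad \alpha=\frac12-\frac L{\lambda^2},\tag{4}$$
and $\bar\alpha=1-\alpha$. The number of links from a node to the subgraph differs between members and non-members by about $\lambda$ standard deviations $\sigma$. With $\Phi$ the standard normal distribution function, let
$$z=k\,\Phi(-\alpha\lambda)+(n-k)\,\Phi(-\bar\alpha\lambda).\tag{5}$$
In the normal approximation, $z$ is the expected number of nodes misclassified by the best cutoff on this number of links. Finally, for $0\le a\le1$ put
$$F(a)=\frac{\Gamma(1-a\alpha)\,\Gamma(1-a\bar\alpha)}{\Gamma(1-a)},\qquad \mu=\frac{\pi}{\sin\pi\alpha},\tag{6}$$
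with $F(1)=0$. Our main result is proved in section IV.

**Theorem 1.** *Fix $\epsilon>0$. Suppose that $k\le(1-\epsilon)n$, $\sigma\ge n^\epsilon$ and $\mathbb E(X)\to0$.*

*(i) If $\lambda\to\infty$, which is automatic when $k=o(n)$, then*
$$P=\mathbb E(X)\,e^{-\Delta+o(z)+o(1)},\qquad \Delta=\max_{0\le a\le1}\bigl[zF(a)-(1-a)\log\sigma\bigr].\tag{7}$$

*(ii) If $\lambda\to\infty$ and $\limsup \mu z/\log\sigma<1$, then $P\sim\mathbb E(X)$. If $\lambda\to\infty$ and $\liminf\mu z/\log\sigma>1$, then $P=\mathbb E(X)e^{-\Theta(z)}$.*

*(iii) If $\lambda$ is bounded, then $k=\Theta(n)$ and $P=\mathbb E(X)e^{-\Theta(n)}$.*

We will see that $\frac14-o(1)\le\alpha\le\frac12+o(1)$ when $\lambda\to\infty$. We have $F(0)=1$ and $F'(0)=0$, and $F\le1$ by log-convexity of $\Gamma$. Moreover,
$$\frac{F(a)}{1-a}=\int_0^1t^{-a\alpha}(1-t)^{-a\bar\alpha}\,dt\tag{8}$$
increases from $1$ to $\mu$, so $F'(1)=-\mu$. It follows that $\Delta=0$ exactly when $\mu z\le\log\sigma$, and that $\Delta\sim z$ when $z\gg\log n$. Taking $a$ close to $1$ shows that the second statement of (ii) follows from (i).

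### B. Subgraphs of linear size

In the setting of equation (3), $\lambda$ has order $\sqrt n$ and $z\to0$. For $0<q<1$, Theorem 1 and Stirling's formula then give
$$P\sim\binom nk\frac{e^{-MD(q\parallel p)}}{\sqrt{2\pi Mq(1-q)}}.$$
This remains true as $q$ approaches $p$, up to the following point.

**Theorem 2.** *Fix $p,s\in(0,1)$ and $\delta>0$. Suppose that $k/n\to s$ and $\mathbb E(X)\to0$, and set*
$$\lambda_*^2=8\log n-12\log\log n+4\log\bigl(4\pi s(1-s)\bigr).$$
*If $\lambda^2\ge\lambda_*^2+\delta$, then $P\sim\mathbb E(X)$. If $\lambda^2\le\lambda_*^2-\delta$, then $P\le n^{-c}\,\mathbb E(X)$ for some $c>0$ and all large $n$.*

*Proof.* Bounded $\lambda$ is covered by Theorem 1(iii). If $\lambda\to\infty$, then $\mu\to\pi$, $\log\sigma\sim\frac12\log n$ and
$$z\sim\frac{4n\sqrt{s(1-s)}}{\sqrt{2\pi}\,\lambda}e^{-\lambda^2/8}.$$
Hence $\mu z/\log\sigma\sim(\lambda_*/\lambda)e^{(\lambda_*^2-\lambda^2)/8}$, and Theorem 1(ii) applies. ∎

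The correction soon becomes large. For $\lambda^2=8c\log n$ with $0<c<1$, the first moment overestimates $P$ by a factor $\exp(n^{1-c+o(1)})$.

### C. Densest subgraphs

For $k=n^{\kappa+o(1)}$ with $\kappa<1/9$, the assumptions of Theorem 1 force $z\to0$, by equation (12) below. In that range $P\sim\mathbb E(X)$ always holds. The exponent $1/9$ also appears for exact recovery [9]. For larger sizes the correction is visible even in a typical graph.

**Theorem 3.** *Fix $p\in(0,1)$, $1/9<\kappa<1$ and $0<c<(9\kappa-1)/8$, and let $k=n^{\kappa+o(1)}$. Let $m_0>pM$ solve $MD(m_0/M\parallel p)=\log\binom nk$. With probability tending to one, no $k$-set in $\mathcal G(n,p)$ has more than $m_0-n^c\sqrt k$ edges.*

The proof is in section IV E. The reason is that a set with about $m_0$ edges can almost always be improved by exchanging a single node, so it is rarely the densest one. For $1/9<\kappa<1/2$, Theorem 3 is incompatible with the error term $O(\sqrt{k\log^3n})$ stated in Theorem 2.1 of the December 2022 version of [5]. The leading order asymptotics of that paper are not affected.

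## III. Discussion

We have located the threshold at which the probability of finding a subgraph separates from its expected count, and computed the separation beyond it. Both are governed by the number $z$ of ambiguous nodes. A few ambiguous nodes do no harm, because exchanging them rarely preserves the number of edges. The first moment fails once the roughly $e^{\mu z}$ plausible exchanges outnumber the roughly $\sigma$ edge counts available to them.

For linear size and bounded $\lambda$ we obtain only the order of $\log(P/\mathbb E(X))$. We expect its constant to require a spin glass formula of the kind in [8]. We have also not treated $k=n-o(n)$ or $\sigma=n^{o(1)}$.

## IV. Methods

Several ideas below have precedents. Equation (10) is the harmonic mean formula of Aldous [10]. Controlling the edges in all subsets of a set follows [2]. Improving a first moment by counting only local optima, or by counting clusters of solutions, is known from satisfiability [11] and independent sets [12]. The parameter $a$ plays the role of the parameter in Gallager's coding bound [13].

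We use three standard tools [14, 15].

- **Bernstein's inequality.** If $Y$ has variance $V$ and is a sum of independent variables, each within $1$ of its mean, then
$$\Pr\bigl(Y-\mathbb E(Y)\ge\sqrt{2Vh}+h\bigr)\le e^{-h}.\tag{9}$$
- **Harris's inequality.** Increasing functions of independent variables are non-negatively correlated.
- **Normal approximation.** A binomial variable $Y$ with variance $V\to\infty$ satisfies the local limit theorem, and $\Pr(\pm(Y-\mathbb E(Y))\ge h\sqrt V)\sim\Phi(-h)$ for $0\le h=o(V^{1/6})$.

It suffices to argue along subsequences, so we assume that all ratios we compare have limits, possibly infinite. By taking complements we assume $q\ge p$. The constant $C$ may change from line to line and may depend on fixed parameters.

### A. Planting a subgraph

Fix a $k$-set $S$. Under the law $Q$, pairs inside $S$ are edges with probability $q$ and all other pairs with probability $p$, independently. Let $Q_m$ be $Q$ conditioned on $e(S)=m$, with expectation $\mathbb E_m$. This is also $\mathcal G(n,p)$ conditioned on $e(S)=m$. As $m$ is the most likely value of $e(S)$ under $Q$, we have $Q_m\le(M+1)Q$. Summing $1/X$ over the sets counted by $X$ gives
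$$P=\mathbb E(X)\,\mathbb E_m(1/X).\tag{10}$$

Write any other $k$-set as $T=(S\setminus A)\cup B$, where $A\subseteq S$, $B\cap S=\emptyset$ and $|A|=|B|=j$. Put
$$N_j=M-\binom{k-j}2=\frac{j(2k-j-1)}2.$$
Under $Q$, passing from $S$ to $T$ loses $\mathrm{Bin}(N_j,q)$ edges and independently gains $\mathrm{Bin}(N_j,p)$ edges.

*Large $\lambda$.* Suppose $\lambda\ge7\sqrt{\log n}$. The probability $Q(e(T)\ge e(S))$ decreases with $q$, so we bound it at $\lambda=7\sqrt{\log n}$. There $e(T)-e(S)$ has mean $-\lambda\sigma N_j/k$ and variance $(2+o(1))\sigma^2N_j/k$. Since $N_j\ge j(k-1)/2$, equation (9) with $h=6j\log n$ bounds the probability by $n^{-6j}$. Thus
$$Q_m(X>1)\le(M+1)\sum_{j\ge1}n^{2j}n^{-6j}\to0,$$
and $P\sim\mathbb E(X)$. Also $z\to0$ and $\Delta=0$, so Theorem 1 holds in this case.

From now on $\lambda\le7\sqrt{\log n}$. Set
$$\theta=\log\frac{q(1-p)}{p(1-q)},\qquad\psi=\log\frac{1-p}{1-q}\le\theta.$$
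Then $D(q\parallel p)=q\theta-\psi$ and $D(p\parallel q)=\psi-p\theta$. Since $q-p=p(1-p)\lambda/\sigma$, the following hold up to factors $1+O(\lambda/\sigma)$:
$$q(1-q)\approx p(1-p),\qquad\theta\approx\frac\lambda\sigma,\qquad D(q\parallel p)\approx D(p\parallel q)\approx\frac{\lambda^2}{2k}.\tag{11}$$
In particular $\theta\le n^{-\epsilon/2}$ for large $n$. Combining $\mathbb E(X)\to0$ with (2), (11) and $\binom nk\ge(n/k)^k$ gives
$$\lambda^2\ge(4-o(1))\log(n/k).\tag{12}$$
Apart from this consequence, the assumption $\mathbb E(X)\to0$ is used only in Theorem 7, and hence only for the lower bound.

We have $\Pr(\mathrm{Bin}(N,p)=i)=e^{-\theta i+\psi N}\Pr(\mathrm{Bin}(N,q)=i)$. For $M/2\le N\le M$, the last probability is at most $C\Pr(\mathrm{Bin}(M,q)=m)$. Hence, for every integer $g$,
$$\Pr(\mathrm{Bin}(N,p)=m-g)\le Cr\,e^{\theta g-\psi(M-N)}.\tag{13}$$

Let $P_\ge$ be the probability that some $k$-set has at least $m$ edges. In that event a densest $k$-set does. When $e(S)\ge m$, the likelihood ratio of $\mathcal G(n,p)$ to $Q$ is at most $e^{-MD(q\parallel p)}$. By (2),
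$$P\le P_\ge\le(M+1)\,\mathbb E(X)\,Q(S\text{ is densest}).\tag{14}$$
Write $d_S(v)$ for the number of neighbours of $v$ in $S$. If $S$ is densest, then $d_S(v)\le d_S(u)+1$ for all $u\in S$ and $v\notin S$.

*Bounded $\lambda$.* Here $k=\Theta(n)$ by (12), and $P\ge r\ge2^{-n}\mathbb E(X)$. If $S$ is densest, then either all $u\in S$ have $d_S(u)\ge qk+\sigma$, or all $v\notin S$ have $d_S(v)\le qk+\sigma+1$. The first event implies $e(S)\ge m+k\sigma/2$, which has $Q$-probability $e^{-\Omega(n)}$ by (9). The second is an intersection of $n-k$ independent events with probabilities bounded away from $1$. Equation (14) now proves Theorem 1(iii).

For the remainder, $\lambda\to\infty$. By (12) and $L\ge\log\epsilon$, the limit of $\alpha$ lies in $[\frac14,\frac12]$. In $F$, $\mu$ and the functions $J$ and $K$ below we replace $\alpha$ by this limit, which changes $\Delta$ by $o(z)$. Since $ke^{-\alpha^2\lambda^2/2}=(n-k)e^{-\bar\alpha^2\lambda^2/2}$, the two terms of (5) are asymptotic to $\bar\alpha z$ and $\alpha z$. In particular $z\le ke^{-\lambda^2/40}$. With $\zeta=z+\log n$, we obtain
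$$\lambda^c\zeta/k\to0\quad\text{for every fixed }c.\tag{15}$$

### B. Degrees

Define $x(d)=\theta d-\psi k-L$, and give each node the score
$$y_v=\begin{cases}-x(d_S(v))&\text{if }v\in S,\\ x(d_S(v))&\text{if }v\notin S.\end{cases}$$
A high score means that the node appears to be on the wrong side. Under both $Q$ and $Q_m$, the outside scores are independent of each other and of the inside scores.

Call a function $f\ge0$ *admissible* if it is non-decreasing, right-continuous and $O(\log(1+e^t))$. Put
$$J_\alpha(f)=\bar\alpha\int e^{-\alpha t}\,df(t)=\alpha\bar\alpha\int f(t)e^{-\alpha t}\,dt,$$
and define $J_{\bar\alpha}$ by exchanging $\alpha$ and $\bar\alpha$. In this subsection, $k'$ and $q'$ are any sequences with $k'=k-O(\log^2n)$ and $\theta k|q'-q|\to0$.

**Theorem 4.** *Let $y=-x(\mathrm{Bin}(k',q'))$ and $y'=x(\mathrm{Bin}(k',p))$. For every fixed admissible $f$,*
$$k\,\mathbb E f(y)=zJ_\alpha(f)+o(z),\qquad(n-k)\,\mathbb Ef(y')=zJ_{\bar\alpha}(f)+o(z).$$

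*Proof.* By (11), $y$ has mean $-\alpha\lambda^2+o(1)$ and variance $\lambda^2+o(1)$. For bounded $t$, the normal approximation gives
$$k\Pr(y\ge t)\sim k\,\Phi\Bigl(-\alpha\lambda-\frac{t+o(1)}\lambda\Bigr)\sim\bar\alpha ze^{-\alpha t}.$$
Binomial tails are log-concave, and the values of $y$ have spacing $\theta\to0$. Extending the chord of $\log\Pr(y\ge t)$ through the values nearest to $0$ and $1$ therefore gives
$$k\Pr(y\ge t)\le Cz\max(e^{-t/5},e^{-4t/5})\quad\text{for all }t.$$
Now apply dominated convergence to $\mathbb Ef(y)=\int\Pr(y\ge t)\,df(t)$. The same argument applies to $y'$, whose mean is $-\bar\alpha\lambda^2+o(1)$. ∎

To fix the number of edges, we compare with the densities
$$q_\pm=m\Big/\binom{k'}2\pm\lambda\sigma\sqrt{\zeta/k^3}.$$
By (15), $\theta k|q_\pm-q|\to0$. By (9), $\mathcal G(k',q_-)$ has at most $m$ edges and $\mathcal G(k',q_+)$ has at least $m$, each except with probability $e^{-\lambda\zeta}$. So for every increasing graph function $H$ with values in $[0,1]$,
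$$\mathbb E_{q_-}(H)-e^{-\lambda\zeta}\le\mathbb E_m(H)\le\mathbb E_{q_+}(H)+e^{-\lambda\zeta},\tag{16}$$
where the middle term refers to a uniform graph with $k'$ nodes and $m$ edges.

The inside scores are dependent, but at the scale $z$ they behave as if they were independent.

**Theorem 5.** *Suppose $z\to\infty$, and fix an admissible $f\le1$. Let $d_v$ be the degrees in $\mathcal G(k',q')$, or in a uniform graph with $k'$ nodes and $m$ edges, and let $y_v=-x(d_v)$. Then*
$$\log\mathbb E\prod_v(1-f(y_v))=-zJ_\alpha(f)+o(z).$$

*Proof.* Each factor is increasing in the edges, so by (16) it suffices to treat $\mathcal G(k',q')$. Harris's inequality and Theorem 4 give the lower bound, since $z=o(k)$.

For the upper bound we approximate $f$ from below. We may thus assume that $f$ is Lipschitz, that $\sup f<1$, and that $f$ vanishes on $(-\infty,-R]$ for a fixed $R$. Let $\tilde{\mathbb E}_l$ denote expectation after reweighting by $\prod_{v<l}(1-f(y_v))$ and normalizing. The expectation in the theorem equals $\prod_l(1-\tilde{\mathbb E}_lf(y_l))$. It is therefore enough to show, uniformly in $l$, that
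$$\tilde{\mathbb E}_lf(y_l)\ge\mathbb Ef(y_l)-o(z/k).$$

Condition on the graph without node $l$. Let $N$ count the nodes whose degree $d$ in that graph satisfies $-x(d)\ge-R$. Under the reweighted law the edges at $l$ remain independent. The odds of the edges to these $N$ nodes are multiplied by factors in $[1,1+C\theta]$, and the other odds are unchanged. We can hence first draw all edges at $l$ with probability $q'$, and then add each missing edge to these $N$ nodes with a probability of at most $Cq'\theta$.

Each addition lowers $f(y_l)$ by at most $C\theta$. It has no effect unless $y_l\ge-R$ after the first stage. By Theorem 4, the probability that this happens and that a given edge is missing is $O((1-q')z/k)$. The expected loss is thus at most
$$C\theta^2q'(1-q')Nz/k=O(\lambda^2Nz/k^2).$$
Finally, $N$ is decreasing in the edges and the weight is increasing, so $\tilde{\mathbb E}_l(N)\le\mathbb E(N)=O(z)$. By (15) the loss is $o(z/k)$. ∎

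For fixed $0<a\le1$, define the product over all $n$ nodes
$$\Pi_a=\prod_v(1+e^{y_v/a}).$$
Fix $b>0$ and take $f(t)=1-(1+e^{t/a})^{-b}$. Substituting $u=e^{t/a}$ gives
$$\int e^{-\alpha t}df(t)=b\int_0^\infty u^{-a\alpha}(1+u)^{-b-1}du=\frac{\Gamma(1-a\alpha)\Gamma(b+a\alpha)}{\Gamma(b)}.$$
We use Theorem 5 inside $S$, and Theorem 4 with independence outside. For $z\to\infty$ this yields
$$\log\mathbb E_m(\Pi_a^{-b})=-zK_a(b)+o(z),\tag{17}$$
where
$$K_a(b)=J_\alpha(f)+J_{\bar\alpha}(f)=\frac{\bar\alpha\,\Gamma(1-a\alpha)\Gamma(b+a\alpha)+\alpha\,\Gamma(1-a\bar\alpha)\Gamma(b+a\bar\alpha)}{\Gamma(b)}.$$
The same holds when the graph on $S$ is $\mathcal G(k,q_-)$. Substitution and logarithmic differentiation give, for $a<1$,
$$K_a(1-a)=F(a),\qquad K_a'(1-a)=-F'(a),\qquad\lim_{b\to0}K_1(b)/b=\mu.\tag{18}$$

### C. Competing subgraphs

Call $T=(S\setminus A)\cup B$ *near* if $1\le j\le k/\lambda^6$, *far* if $j\ge0.99k$, and *intermediate* if $j$ lies in between. Write $y(T)=\sum_{v\in A\cup B}y_v$.

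**Theorem 6.** *There are $\eta\to0$ and an event $\mathcal A$ with $Q_m(\mathcal A)\ge1-e^{-\lambda\zeta/2}$ on which the following hold.*

*(a) Every near $T$ has $\theta(e(T)-e(S))\le y(T)+\eta(j+\zeta)$.*

*(b) Every intermediate $T$ has $e(T)<e(S)$.*

*(c) Every $U\subseteq S$ of size $u\le k/100$ has $\theta e(U)-\psi\binom u2\le u\lambda^2/10+\theta\lambda\zeta$.*

*Proof.* We work under $Q$. For each size $j$ or $u$ we apply (9), taking $h$ to be $\lambda\zeta$ plus the logarithm of the number of sets involved. After summing over sizes and multiplying by $M+1$, the failure probability is at most $n^4e^{-\lambda\zeta}\le e^{-\lambda\zeta/2}$.

(a) Counting edges gives
$$\theta(e(T)-e(S))=y(T)+\theta I,\qquad I=e(A)+e(B)-e(A,B),$$
where $e(A,B)$ counts edges between $A$ and $B$. We have $\theta\,\mathbb E(I)\le\theta(q-p)j^2/2=o(j)$, and $I$ has variance $V\le3j^2p(1-p)$. Here
$$h\le2j\log(en/j)+\lambda\zeta=O(k/\lambda^4),$$
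by (12) and (15). So $\theta\sqrt{2Vh}=O(j\lambda\sqrt{h/k})=o(j)$. Also $\theta h=o(j+\zeta)$, because $\theta\le n^{-\epsilon/2}$.

(b) Put $\nu=N_j/k$, so that $0.504j\le\nu\le j$. The mean of $\theta(e(S)-e(T))$ is $(1+o(1))\lambda^2\nu$. The number of lost edges depends only on $A$, so for it
$$h\le j\log(e\lambda^6)+\lambda\zeta=o(j\lambda^2).$$
Its downward deviation, multiplied by $\theta$, is therefore $o(\lambda^2\nu)$. For the gained edges, (12) gives $h\le jL+o(j\lambda^2)\le(\frac14+o(1))j\lambda^2$. Their upward deviation, multiplied by $\theta$, is at most
$$(1+o(1))\lambda^2\sqrt{\nu j/2}\le(1+o(1))\lambda^2\nu/\sqrt{1.008}.$$
The two deviations together are smaller than the mean.

(c) The left side has mean $\binom u2D(q\parallel p)\le u\lambda^2/300$. Here $h\le u\log(ek/u)+\lambda\zeta\le2k$ and $V\le u^2p(1-p)$. Thus $\theta\sqrt{2Vh}=O(\lambda u)$ and $\theta h\le o(u)+\theta\lambda\zeta$. ∎

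On $\mathcal A$ we have $X=1+X_{\rm near}+X_{\rm far}$, where the last two terms count near and far sets with $m$ edges. We bound them on the event
$$\mathcal E=\{\log\Pi_a\le\ell\},$$
where $0<a\le1$ is fixed and $\ell=O(\zeta)$.

**Theorem 7.** *We have $\mathbb E_m(X_{\rm far}\mathbf 1_{\mathcal A\cap\mathcal E})\le\xi\,Q_m(\mathcal E)$, where $\xi\le e^{o(\zeta)}$. If $z=O(\log n)$, then $\xi\to0$.*

*Proof.* Of $\mathcal A$ we keep only property (c), which depends on the graph inside $S$. Fix a far $T$, and let $U=S\cap T$ have size $u$. Condition on all pairs meeting $S$, which determine $\mathcal E$. Applying (13) to the pairs inside $B$, the probability that $e(T)=m$ is at most
$$Cr\,e^{\theta e(U)-\psi\binom u2}\,e^{\theta e(U,B)-\psi u(k-u)}.$$
Given the graph inside $S$, the last factor has mean $1$ and is increasing in the edges leaving $S$. The event $\mathcal E$ is decreasing in these edges. By Harris's inequality and (c), we may therefore take
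$$\xi=C\,\mathbb E(X)\,e^{\theta\lambda\zeta}\,\mathbb E\bigl(e^{u\lambda^2/10}\mathbf 1_{u\le k/100}\bigr),$$
where $u$ is now the overlap of $S$ with a uniform $k$-set.

If $\lambda^2\ge5L$, then (2) and (11) give $\mathbb E(X)\le e^{-k\lambda^2/25}$. The other factors are at most $e^{k\lambda^2/1000+o(k)}$, so $\xi\to0$.

If $\lambda^2<5L$, then $L\to\infty$ and $\alpha^2\lambda^2/2\le0.225L$, so $z\ge ke^{-L/4}$. Since $\mathbb E\binom ui\le(k^2/n)^i/i!$ and $k/n\le e^{-L}$, we obtain
$$\mathbb E(e^{u\lambda^2/10})\le\mathbb E(e^{uL/2})\le\exp(ke^{-L/2})\le\exp(z^2/k).$$
Both $z^2/k$ and $\theta\lambda\zeta$ are $o(\zeta)$, and both are $o(1)$ if $z=O(\log n)$. As $\mathbb E(X)\to0$, the claims follow. ∎

**Theorem 8.** *For every fixed $b\ge0$,*
$$\mathbb E_m(X_{\rm near}\mathbf 1_{\mathcal A\cap\mathcal E})\le\sigma^{-1}e^{(1+b)\ell+o(\zeta)}\,\mathbb E_m(\Pi_a^{-b}).$$

*Proof.* Suppose that $\mathcal A\cap\mathcal E$ holds and that a near $T$ has $m$ edges. By (a), $y(T)\ge-\eta(j+\zeta)$. Since $t+1\le C\log(1+e^{t/a})$ for all $t$, we also have $y(T)+2j\le C\ell$. Hence $j=O(\zeta)$, and so $y(T)\ge-o(\zeta)$ uniformly in $T$. With $H_T=e^{y(T)/a}\Pi_a^{-1-b}$, it follows that
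$$X_{\rm near}\mathbf 1_{\mathcal A\cap\mathcal E}\le e^{(1+b)\ell+o(\zeta)}\sum_{T\text{ near}}H_T\mathbf 1_{e(T)=m}.$$

Fix $T$ and a node $v\in B$. Condition on all pairs except those between $v$ and $S\setminus A$, and let $Y\sim\mathrm{Bin}(k-j,p)$ count the edges among these. The event $e(T)=m$ prescribes the value of $Y$. For every integer $i$,
$$\Pr(Y=i)\le C\theta\Pr(|Y-i|\le1/\theta).$$
This follows from unimodality if $i$ is further than $1/\theta$ from the mode. Otherwise it follows from the local limit theorem, as $1\ll1/\theta\ll\sigma$.

Changing $Y$ by at most $1/\theta$ changes $y_v$ by at most $1$ and leaves the other scores unchanged. It thus changes $H_T$ by a bounded factor, and so
$$\mathbb E_m(H_T\mathbf 1_{e(T)=m})\le C\theta\,\mathbb E_m(H_T).$$
Expanding $\Pi_a$ shows that $\sum_TH_T\le\Pi_a^{-b}$. Finally, $C\theta=\sigma^{-1}e^{o(\zeta)}$. ∎

### D. Lower bound

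Let $\rho=\lim(\log\sigma)/z\in[0,\infty]$.

**Theorem 9.** *If $\rho>\mu$, then $P\sim\mathbb E(X)$. If $\rho\le\mu$, then $P\ge\mathbb E(X)e^{-\Delta-o(z)}$.*

*Proof.* By (10) and Jensen's inequality,
$$\frac P{\mathbb E(X)}\ge\frac{Q_m(\mathcal A\cap\mathcal E)}{\mathbb E_m(X\mid\mathcal A\cap\mathcal E)}.\tag{19}$$

First suppose $\rho\ge\mu$, so that $\zeta=\Theta(\log\sigma)$. Take $a=1$ and $\ell=\mu z+\delta\log\sigma$, with $\delta>0$ fixed. We claim that $Q_m(\mathcal E)\to1$. The event $\mathcal E$ is increasing in the edges inside $S$, so by (16) we may take the graph on $S$ to be $\mathcal G(k,q_-)$. Theorem 4 with $f(t)=\log(1+e^t)$ gives $\mathbb E(\log\Pi_1)\sim\mu z$. If $\rho=\infty$, the claim follows from Markov's inequality. Otherwise $z\to\infty$, and for every $t<\mu$, equations (17) and (18) give
$$\Pr(\log\Pi_1\le tz)\le e^{z(bt-K_1(b)+o(1))}\to0$$
when $b$ is small enough. Together with the mean, this shows that the non-negative variable $z^{-1}\log\Pi_1$ tends to $\mu$ in probability, which proves the claim.

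Theorems 7 and 8, with $b=0$, now give
$$\mathbb E_m(X\mid\mathcal A\cap\mathcal E)\le1+o(1)+\sigma^{\mu/\rho-1+\delta+o(1)}.$$
For $\rho>\mu$ and small $\delta$ this tends to $1$. Then (19) and $P\le\mathbb E(X)$ give $P\sim\mathbb E(X)$. For $\rho=\mu$, letting $\delta\to0$ gives $P\ge\mathbb E(X)e^{-o(z)}$, which suffices because $\Delta\ge0$.

Now suppose $\rho<\mu$, so that $\zeta=O(z)$. Fix $0<a<1$, and put
$$b=1-a,\qquad w=K_a'(b)=-F'(a),\qquad\ell=(w+\delta)z.$$
Reweight $Q_m$ by $\Pi_a^{-b}$. Under the new law, Markov's inequality and (17) bound the probability that $\log\Pi_a>(w+\delta)z$ by
$$\exp\bigl(z[K_a(b)-K_a(b-t)-t(w+\delta)+o(1)]\bigr),$$
which tends to zero for small fixed $t>0$. Using $b+t$ treats the event $\log\Pi_a<(w-\delta)z$ in the same way. Undoing the reweighting on the event $|\log\Pi_a-wz|\le\delta z$ gives
$$Q_m(\mathcal E)\ge\exp\bigl(z[bw-F(a)-\delta-o(1)]\bigr).$$
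In particular $Q_m(\mathcal A\cap\mathcal E)\sim Q_m(\mathcal E)$, by Theorem 6. Theorems 7 and 8 and equation (17) then give
$$\mathbb E_m(X\mid\mathcal A\cap\mathcal E)\le\exp\bigl(z[\max(w-\rho,0)+3\delta+o(1)]\bigr).$$
Inserting both bounds in (19) and letting $\delta\to0$, we obtain
$$\liminf\frac1z\log\frac P{\mathbb E(X)}\ge-F(a)+(1-a)w-\max(w-\rho,0).$$

If $\rho>0$, the function $F(a)-(1-a)\rho$ has derivative $\rho>0$ at $0$ and $\rho-\mu<0$ at $1$. Its maximum is thus attained at an interior point, where $w=\rho$. At that point the right side equals $-\lim\Delta/z$. If $\rho=0$, we let $a\to0$, and the right side tends to $-1=-\lim\Delta/z$. ∎

### E. Upper bound

For $\mu\le\rho<\infty$ we have $\Delta=o(z)$ by (8), and for $\rho=\infty$ we have $\Delta=0$. In these cases $P\le\mathbb E(X)$ is the required bound. Two cases remain.

**Theorem 10.** *If $\rho=0$, then $P\le P_\ge\le\mathbb E(X)e^{-z+o(z)}$.*

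*Proof.* Let $Y_1$ and $Y_2$ be the largest scores inside and outside $S$. If $S$ is densest, then $Y_1+Y_2\le\theta$. The two maxima are independent under $Q$. For fixed $t$, Theorems 5 and 4 with $f=\mathbf 1_{[t,\infty)}$ give
$$Q(Y_1<t)=\exp(-z\bar\alpha e^{-\alpha t}+o(z)),\qquad Q(Y_2<t)=\exp(-z\alpha e^{-\bar\alpha t}+o(z)).$$
For a large fixed $R$, the events $Y_1<-R$ and $Y_2<-R$ each have probability at most $e^{-z}$. For fixed $\delta>0$, the rest of the event $Y_1+Y_2\le\theta$ is covered by boundedly many events $\{Y_1<t,\ Y_2<2\delta-t\}$ with $t\in\delta\mathbb Z$. By convexity of the exponential,
$$\bar\alpha e^{-\alpha t}+\alpha e^{-\bar\alpha(2\delta-t)}\ge e^{-2\alpha\bar\alpha\delta}.$$
Letting $\delta\to0$ shows that $Q(S\text{ is densest})\le e^{-z+o(z)}$. Since $M+1=e^{o(z)}$, equation (14) completes the proof. ∎

When $z$ has order $\log n$, we group together the sets that share the same well connected nodes, and count each attainable number of edges only once.

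**Theorem 11.** *If $0<\rho<\infty$, then $P\le\mathbb E(X)e^{-\Delta+o(z)}$.*

*Proof.* Fix $0<a<1$ and $R>0$, and let $i_0=\lceil\log^2n\rceil$. For a $k$-set $T$ with $m$ edges, let $A=\{v\in T:x(d_T(v))<R\}$, and call $W=T\setminus A$ its core.

Under $Q$, any $i_0$ given nodes of $S$ have independent degrees into the rest of $S$. By Theorem 4, the expected number of sets $T$ with $m$ edges and $|A|\ge i_0$ is therefore at most
$$\mathbb E(X)(M+1)\binom k{i_0}\Bigl(\frac{Cz}k\Bigr)^{i_0}\le\mathbb E(X)\,e^{-i_0}.$$
This is negligible, since $z=\Theta(\log n)$.

Now fix $i<i_0$ and a set $W$ of $k-i$ nodes in $\mathcal G(n,p)$. Condition on all pairs not inside $W$, and put $x_v=x(d_W(v))$. Let $\mathcal V$ be the set of values $g=e(A,W)+e(A)$, taken over the $i$-sets $A$ outside $W$ whose nodes all have $x_v<R$.

If $W$ is a core, then $e(W)=m-g$ for some $g\in\mathcal V$, and $x_v\ge R-\theta i_0=R-o(1)$ for all $v\in W$. The latter event is increasing in the edges, and $m-g\le m$. By Theorem 5, its probability given $e(W)=m-g$ is at most $\exp(-z\bar\alpha e^{\alpha R}+o(z))$, uniformly in $g$ and $i$. By (13), the conditional probability that $W$ is a core is thus at most
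$$r\exp\bigl(-z\bar\alpha e^{\alpha R}+o(z)\bigr)\,e^{-\psi N_i}Z,\qquad Z=\sum_{g\in\mathcal V}e^{\theta g}.\tag{20}$$

The elements of $\mathcal V$ are distinct integers. Hence the terms of $Z$ that are at most $\theta Z/4$ sum to at most $\theta Z/(4(1-e^{-\theta}))\le Z/2$. Keeping the other terms shows that $\sum_ge^{\theta g/a}\ge(Z/2)(\theta Z/4)^{1/a-1}$, so
$$Z\le4\theta^{a-1}\Bigl(\sum_{g\in\mathcal V}e^{\theta g/a}\Bigr)^a.$$
If $A$ gives the value $g$, then $\theta g-\psi N_i\le\sum_{v\in A}x_v+iL+2\theta i^2$, and $\theta i^2\to0$. Summing over all $A$ yields
$$e^{-\psi N_i}Z\le C\sigma^{1-a}e^{iL}\prod_{v\notin W}\bigl(1+e^{x_v/a}\mathbf 1_{x_v<R}\bigr)^a.$$

The factors in this product are independent. The function $((1+e^{t/a})^a-1)\mathbf 1_{t<R}$ is a difference of two admissible functions. By Theorem 4, the product therefore has expectation at most
$$\exp\Bigl(z\alpha\bar\alpha\int_{-\infty}^R\bigl[(1+e^{t/a})^a-1\bigr]e^{-\bar\alpha t}dt+o(z)\Bigr).$$
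There are $\binom n{k-i}\le\binom nke^{-iL}$ choices of $W$, and $i_0=e^{o(z)}$ choices of $i$. Also $\bar\alpha e^{\alpha R}=\alpha\bar\alpha\int_{-\infty}^Re^te^{-\bar\alpha t}dt$. Averaging (20) and summing gives
$$P\le\mathbb E(X)\,\sigma^{1-a}\exp\Bigl(-z\alpha\bar\alpha\int_{-\infty}^R\bigl[1+e^t-(1+e^{t/a})^a\bigr]e^{-\bar\alpha t}dt+o(z)\Bigr).$$

With $f(t)=1-(1+e^{t/a})^{a-1}$, the expression in square brackets equals $f(t)+e^tf(-t)$. As $R\to\infty$, the coefficient of $-z$ thus tends to $J_{\bar\alpha}(f)+J_\alpha(f)=K_a(1-a)=F(a)$. Optimizing over $a$ proves the theorem. ∎

Theorems 9, 10 and 11 complete the proof of Theorem 1.

*Proof of Theorem 3.* Take $m=\lfloor m_0-n^c\sqrt k\rfloor$. Since $c<\kappa$, equation (11) gives $\lambda^2\sim4\log(n/k)$. So (12) holds, $\alpha\to\frac14$, and
$$z=ke^{-(1+o(1))\lambda^2/32}=n^{(9\kappa-1)/8+o(1)}.$$
Between $m$ and $m_0$, the derivative of $t\mapsto MD(t/M\parallel p)$ is $O(\sqrt{(\log n)/k})$. By (2), $\log\mathbb E(X)\le n^{c+o(1)}=o(z)$. The proof of Theorem 10 uses (12) but not $\mathbb E(X)\to0$, so it applies here and gives $P_\ge\to0$. ∎
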